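# ReLU Cascades: Feed-forward networks in continuous time compute exactly the semialgebraic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feed-forward ReLU network computes a piecewise linear function. We show that when each neuron integrates its activation over time, the same networks compute precisely the semialgebraic functions. That is, $F:\mathbb R^m\to\mathbb R^n$ is semialgebraic if and only if it is the limiting output of a system $\dot z=\mathrm{ReLU}(Wz+Ux+b)$, $z(0)=0$, with $W$ strictly lower triangular and a linear readout. The limit is reached in finite time at every input, and $F$ may be unbounded and discontinuous. The number of neurons is polynomial in the length of any program for $F$ that uses arithmetic, comparisons and real roots. Continuous functions are obtained uniformly on compact sets, and analytic ones exactly at time one on any given compact set. Lastly, deciding whether a polynomial system has a real solution takes polynomially many neurons, whereas outputting the solution can take exponentially many.

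## 1 Introduction

The rank and pseudoinverse of a matrix, its real eigenvalues, and the optimal value of a polynomial optimization problem are all semialgebraic functions of the data. In general, none of them is a ReLU network. Mis, Lassas and de Hoop (2025) therefore asked whether some neural architecture represents every semialgebraic function exactly.

Their Semialgebraic Neural Networks (SANNs) integrate an ODE whose right-hand side is found by solving a linear system. The entries of the system are built from polynomials and ReLUs. Its solution is clamped, and is replaced by zero when the matrix is singular. Their representation theorem covers bounded functions, and they point out that $1/x$ is out of reach. Their converse applies to the discretized network only, since the exact flow also produces transcendental functions. They leave open whether the linear system can be simplified without losing expressivity.

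In this paper we answer the question in full, and with a converse. No polynomial activation, linear solve or discontinuous vector field is needed, and neither is feedback. We use the system

$$\dot z=\sigma(Wz+Ux+b),\qquad z(0)=0,\qquad y=Cz, \tag{1}$$

where $\sigma(a)=a_+=\max(a,0)$ acts componentwise and $W$ is strictly lower triangular. We call it a *ReLU cascade*. Our main result (Theorem 12) is that **the limiting outputs of ReLU cascades are exactly the semialgebraic functions.**

The starting point is that the trajectories of (1) are piecewise polynomial in time. A neuron switches off when its input crosses zero, so a root of a polynomial enters the area that the neuron accumulates. An integration by parts recovers the root from such areas. Discontinuities have a different source. A signal that grows at speed $v(x)\ge0$ eventually passes a threshold if $v(x)>0$, and never does if $v(x)=0$. We show that $m+1$ events of this kind can replace all the branching in any program with $m$ inputs.

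### 1.1 Related work

**Exact representation by neural networks.** ReLU networks compute exactly the continuous piecewise linear functions (Arora et al., 2018), and two hidden layers are now known to suffice (Brunck et al., 2026; Zimmermann, 2026). Adding multiplication does not even give all continuous piecewise polynomials, because the Pierce–Birkhoff conjecture is false (Lai et al., 2026). Cascades are a restricted kind of neural ODE (Chen et al., 2018). They are also SANN vector fields with identity matrix and no clamp, although they use more state variables and a longer time interval than the constructions of Mis et al. Our proofs do not use the theorems of that paper.

**Analog computation.** Shannon's (1941) model of analog computers combines integrators with multipliers and feedback. The closest characterization we know in this tradition is due to Hemery and Fages (2022), who show that mass-action reaction networks stabilize exactly the algebraic functions. Their systems multiply, use feedback, and converge asymptotically. Piecewise linear networks with feedback simulate Turing machines (Siegelmann and Sontag, 1995; Bournez et al., 2026). Squaring a voltage by averaging a rectified triangle wave is an old device (Korn and Korn, 1964), and our squaring circuit is a version of it.

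**Borrowed techniques.** We use Richardson extrapolation, frequency doubling by folding (Telgarsky, 2016), and reversible erasure (Bennett, 1973). Lemma 19 is a quantitative form of two classical facts: the Łojasiewicz inequality, and the bound on the rank of a valuation by the transcendence degree. Our lower bounds apply the Galois-theoretic argument formalized by Duff (2025). Our treatment of quantifiers relies on Koiran and Perifel (2009).

### 1.2 Our contribution

**Exact characterization:** Cascades compute all semialgebraic functions and no others. Convergence that is uniform on compact sets characterizes the continuous ones (Theorem 12).

**Polynomial overhead:** A program of length $L$ becomes a cascade with $\mathrm{poly}(L)$ neurons that is correct on every input, including degenerate ones (Theorem 11).

**Fixed time:** On a compact set, every analytic semialgebraic function is the time-one output of a cascade. Some Lipschitz semialgebraic functions are not (Theorem 13).

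**The cost of roots:** Cascades have a strict depth hierarchy, and solving $r$ quadratic equations can require $2^{\Omega(r)}$ neurons (Theorem 14). Yet any fixed number of blocks of real quantifiers can be eliminated at polynomial cost (Theorem 15).

## 2 Background

### 2.1 Semialgebraic geometry

A set is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use the basic theory in Bochnak et al. (1998), including dimension and the existence of one-sided limits in $[-\infty,\infty]$. We also need a quantitative Tarski–Seidenberg theorem.

**Theorem 1** (Basu et al., 2006, Theorem 14.16). *A prenex formula over $\mathbb R$ with quantifier blocks of sizes $k_1,\dots,k_\omega$ and polynomials of degree at most $d$, where $d\ge2$, is equivalent to a quantifier-free formula whose polynomials have degree at most $d^{O(k_1)\cdots O(k_\omega)}$.*

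### 2.2 Programs over the reals

**Definition 2** (Program). A *program* is a finite list of instructions, each of which computes a real number from the inputs and earlier results. The instructions are:

- affine combinations $\alpha a+\beta a'+\gamma$ with real constants, and products $aa'$;
- the *tests* $\operatorname{sign}(a)$ and $\operatorname{inv}(a)$, where $\operatorname{inv}(a)=1/a$ for $a\neq0$ and $\operatorname{inv}(0)=0$;
- the $k$-th smallest distinct real root of $a_0+a_1t+\dots+a_dt^d$, taken to be $0$ if the polynomial is zero or has fewer than $k$ real roots.

Some results are designated as outputs. The *length* counts inputs, outputs and instructions, with a root instruction counting $d+1$.

A program branches by computing both alternatives and multiplying them by indicators obtained from signs. Thus a Blum–Shub–Smale algorithm with bounded running time unrolls into a program with polynomial overhead (Blum et al., 1998).

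**Proposition 3.** *Every semialgebraic function $F:\mathbb R^m\to\mathbb R^n$ is computed by a program.*

*Proof.* We may take $n=1$. Describe the graph by sign conditions on polynomials $P_j(x,y)$. For each $x$, the number $F(x)$ is a root of some $P_j(x,\cdot)\not\equiv0$, since otherwise the graph would contain a vertical segment. List all real roots of these polynomials, test each against the sign conditions, and average those that pass. ∎

## 3 ReLU cascades

### 3.1 Architecture

**Definition 4** (Cascade). A *cascade* with $N$ neurons is a system (1) with $z\in\mathbb R^N$, constant real weights $W,U,b,C$, and $W$ strictly lower triangular. Its *depth* is the largest number of neurons on a directed path in the graph of $W$. It *computes* $F$ if for every $x$ there is a time $T(x)$ such that $y(x,t)=F(x)$ for all $t\ge T(x)$.

The vector field is globally Lipschitz. The solution is therefore unique, exists for all time, and is Lipschitz in $x$ at each fixed time.

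**Example 5.** Take $\dot z_1=\sigma(1)$, $\dot z_2=\sigma(x-z_1)$ and $\dot z_3=\sigma(-x-z_1)$. Then $2z_2+2z_3=x^2$ for $t\ge|x|$. Next take

$$\dot z_1=\sigma(x),\qquad \dot z_2=\sigma(z_1),\qquad \dot z_3=\sigma(z_1-1),\qquad \dot z_4=\sigma(z_1-2).$$

The output $z_2-2z_3+z_4$ is always zero if $x\le0$. If $x>0$, it equals $1/x$ for $t\ge2/x$. Four neurons thus compute an unbounded discontinuous function.

### 3.2 Trajectories

**Proposition 6.** *The solution $z(x,t)$ of a cascade is semialgebraic. For each $x$, the time axis splits into at most $N!$ intervals on which all $z_i(x,\cdot)$ are polynomials. The degree of $z_i$ is at most the number of neurons on a longest path ending at $i$.*

*Proof.* We add neurons in order. The input $\ell_i=(Wz+Ux+b)_i$ is semialgebraic by induction. On each existing interval it is a polynomial in $t$ of degree less than $i$, so its roots cut that interval into at most $i$ parts. Integration raises the degree by one.

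The relation $w=z_i(x,t)$ says that there exist a subdivision of $[0,t]$ into $i!$ intervals, and polynomials of degree less than $i$ agreeing with $\sigma(\ell_i(x,\cdot))$ on them, whose integrals sum to $w$. This is a first-order condition, so $z_i$ is semialgebraic. ∎

## 4 Expressivity of cascades

We first treat programs without tests, whose outputs are continuous on their domains. We then write an arbitrary program as a short sum of these.

### 4.1 Programs without tests

For a polynomial $p$ in one variable, define its *weighted area*

$$B(p)=\int_0^1t^2(1-t)^2\,\sigma(p(t))\,dt .$$

This is a continuous, positively homogeneous function of the coefficients. For a constant $a$ we have $30B(a)=\sigma(a)$.

**Definition 7** (Regular program). A *regular program* uses affine combinations, products, reciprocals $1/a$ and weighted areas. An area of a polynomial of degree at most $d$ counts $d+1$ toward the length. The *domain* is the open set of inputs on which no division by zero occurs.

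Regular programs can form maxima, minima and absolute values, and hence the ramp $\kappa(a)=\sigma(a)-\sigma(a-1)$.

**Proposition 8.** *Let $f$ be given by a regular program of length $L$ with domain $\Omega$. There is a cascade with $\mathrm{poly}(L)$ neurons such that:*

1. *for $x\notin\Omega$, $y(x,t)=0$ at all times;*
2. *for $x\in\Omega$, each $y_i(x,t)$ lies between $0$ and $f_i(x)$;*
3. *for every compact $K\subset\Omega$ there is $T$ with $y(x,t)=f(x)$ for all $x\in K$ and $t\ge T$.*

The proof is in Appendix A. The next lemma shows that areas determine roots.

**Lemma 9** (Roots from areas). *There is a regular program of length $\mathrm{poly}(d)$ with the following property. If $p$ has degree at most $d$ and exactly one root in $(0,1)$, and this root is simple, then the program is defined on the coefficients of $p$ and returns that root.*

*Proof.* Let $h$ be a polynomial divisible by $h_0=t^4(1-t)^4$, and put $w=h'p'^2+3hp'p''$. Then $w(0)=w(1)=0$ and $wp'=(hp'^3)'$. Integration by parts gives

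$$\int_0^1w'\sigma(p)\,dt=-\int_{\{p>0\}\cap(0,1)}(hp'^3)'\,dt=\sum_{\rho\in(0,1),\ p(\rho)=0}h(\rho)\,|p'(\rho)|^3. \tag{2}$$

Here multiple roots and the endpoints $0,1$ contribute nothing. We can write $w'=t^2(1-t)^2\sum_kq_kt^k$, and the $q_k$ are found by polynomial arithmetic. The left side of (2) is then $\sum_kq_kB(t^kp)$. Divide its value for $h=th_0$ by its value for $h=h_0$, which is positive. ∎

An affine change of variable replaces $(0,1)$ by any bounded interval.

### 4.2 Discontinuous semialgebraic functions

A cascade cannot learn in finite time that a quantity is exactly zero. It can assume that small quantities are zero, and correct its answer if one of them turns out not to be. A program has exponentially many branches, but with suitable thresholds only $m$ corrections are ever needed.

**Proposition 10.** *Let $F:\mathbb R^m\to\mathbb R^n$ be computed by a program of length $L$. There are open sets $\mathbb R^m=\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_{m+1}=\emptyset$ and regular programs $G_0,\dots,G_m$ of length $\mathrm{poly}(L)$ such that:*

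1. *$G_j$ has domain $\Omega_j$ and equals $F$ on $\Omega_j\setminus\Omega_{j+1}$;*
2. *if $F$ is continuous at $x_0\in\Omega_k\setminus\Omega_{k+1}$ and $j\ge k$, then $G_j(x)\to F(x_0)$ along every sequence in $\Omega_j$ that tends to $x_0$.*

The proof is in Appendix B. We can now prove our main results.

**Theorem 11.** *If $F$ is computed by a program of length $L$, then it is computed by a cascade with $\mathrm{poly}(L)$ neurons. Moreover, at every point $x_0$ where $F$ is continuous, $y(x,t)\to F(x_0)$ as $(x,t)\to(x_0,\infty)$.*

*Proof.* With $G_{-1}=0$, Proposition 10 gives

$$F=\sum_{j=0}^m\mathbf 1_{\Omega_j}\,(G_j-G_{j-1}).$$

The difference $G_j-G_{j-1}$ is a regular program with domain $\Omega_j$. Apply Proposition 8 to each term and add the outputs. The resulting cascade computes $F$.

Suppose $F$ is continuous at $x_0\in\Omega_k\setminus\Omega_{k+1}$. Near $x_0$, the terms with $j\le k$ settle by a common time. Their sum is then $G_k(x)$, which tends to $F(x_0)$. For $j>k$, the $j$-th output vanishes off $\Omega_j$ and has norm at most $\|G_j-G_{j-1}\|$ on $\Omega_j$. It therefore tends to zero as $x\to x_0$, uniformly in $t$. ∎

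**Theorem 12.** *For $F:\mathbb R^m\to\mathbb R^n$, the following are equivalent:*

1. *$F$ is semialgebraic;*
2. *some cascade computes $F$;*
3. *some cascade satisfies $\lim_{t\to\infty}y(x,t)=F(x)$ for every $x$.*

*Furthermore, $F$ is continuous and semialgebraic if and only if the output of some cascade converges to $F$ uniformly on compact sets.*

*Proof.* Proposition 3 and Theorem 11 give 1 ⇒ 2, and 2 ⇒ 3 is immediate. Limits are first-order definable, so Proposition 6 gives 3 ⇒ 1. If $F$ is continuous, the last claim of Theorem 11 and compactness give uniform convergence on compact sets. Conversely, such a limit of continuous functions is continuous. ∎

For example, the rank, pseudoinverse and singular values of all $D\times D$ matrices are computed exactly by one cascade with $\mathrm{poly}(D)$ neurons.

### 4.3 Fixed time

The output at time one is Lipschitz, so the settling time must in general depend on the input. The next theorem removes this dependence for analytic functions, and shows that Lipschitz continuity is not enough to remove it. The proof is in Appendix C.

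**Theorem 13.**

1. *If $F$ is semialgebraic and real analytic near a compact set $K$, then some cascade satisfies $y(x,1)=F(x)$ for all $x\in K$.*
2. *The function $\min(x_1\sqrt{x_2},\,x_2)$ is Lipschitz and semialgebraic on $[0,1]^2$, but it is not the time-one output of any cascade.*

Thus, for analytic targets on compact sets, a SANN with enough auxiliary variables needs only the identity matrix and one ReLU layer.

## 5 The cost of roots

Theorem 11 starts from a program. Suppose instead that $F$ is specified implicitly, by equations for its graph. We first show that passing to a cascade can then be exponentially expensive.

**Theorem 14.** *Let $D\ge5$. A cascade that computes one of the following functions on a nonempty open subset of its domain has depth at least $D+1$, whatever its width and real weights:*

1. *the positive root $\rho_D(x)$ of $\rho^D+\rho=x$, for $x>0$;*
2. *the largest eigenvalue of a real symmetric $D\times D$ matrix;*
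3. *$\Phi_D(x)=\int_0^\infty\sigma(x-t-t^D)\,dt$, for $x>0$.*

*The function $\Phi_D$ is computed with $D+1$ neurons, so each additional layer beyond the fifth adds new functions.*

The proof is in Appendix D. For $r\ge3$, consider the system

$$\rho_0>0,\qquad \rho_j=\rho_{j-1}^2\quad(1\le j\le r),\qquad \rho_r+\rho_0=x .$$

It has a unique solution for $x>0$. By Theorem 14 with $D=2^r$, outputting that solution takes more than $2^r$ neurons. In contrast, deciding whether a system has a solution is always cheap.

**Theorem 15.** *Fix $\omega$. Let $S\subseteq\mathbb R^m$ be defined by a prenex formula with at most $\omega$ quantifier blocks and at most $L$ symbols, where $L\ge m$. Polynomials are written with $+$ and $\times$, and a real constant counts as one symbol. Then $\mathbf 1_S$ is computed by a cascade with $L^{O(1)}$ neurons, with exponent depending only on $\omega$.*

The reason is that a cascade with polynomially many neurons can sweep through exponentially many terms of a sum, reusing the same neurons for each term. The proof is in Appendix E.

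## 6 Discussion and future work

Our bounds count neurons. They do not bound the weights or the settling time polynomially, so they give no fast algorithm for polynomial systems. The constructions also rely on exact cancellations, and individual neurons may keep growing after the output has settled. We make no claim about perturbed weights or about training.

Two questions remain. Theorem 13 places the time-one outputs between the analytic and the Lipschitz semialgebraic functions, and we do not know an intrinsic description of them. It would also be useful to know how small the settling time can be, in terms of the conditioning of $F$, when the weights are bounded.

## 7 Conclusion

Linear combinations and ReLUs generate the continuous piecewise linear functions. With integration in time added, they generate the semialgebraic functions, at a cost polynomial in program length. This gives an exact answer, in both directions, to the question of Mis, Lassas and de Hoop.

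## A Exact arithmetic in a cascade

### A.1 Notation

We build cascades by appending neurons. The *cost* of a step is the number appended.

A *signal* is an affine function of the current state $z(x,t)$. A *rate* is a linear combination of terms $\sigma(u)$, with each $u$ a signal. The integral of a rate from time $0$ becomes a signal at a cost of one neuron per term.

If $u$ is a signal and $\phi:\mathbb R\to\mathbb R$ is continuous with finitely many linear pieces, then $\phi(u)$ is a rate. In particular, signals can be integrated. It follows that $t^k$ is a signal at cost $O(k)$, and so are $(t-\alpha)_+^k$ and $(\alpha-t)_+^k$ for $k\ge2$.

A function $a:\mathbb R^m\to\mathbb R$ is *held from time $T$* if some signal $\hat a$, bounded on $\mathbb R^m\times[0,\infty)$, satisfies $\hat a(x,t)=a(x)$ for all $x$ and all $t\ge T$. Held functions are bounded and continuous. Constants and linear combinations of held functions are held at no cost.

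### A.2 Products and areas

**Lemma 16.** *The functions $\xi_i^\pm=1/(1+\sigma(\pm x_i))$ are held, and so is the product of two held functions. Each costs $O(1)$.*

*Proof.* Append a neuron with $\dot z=\sigma(\pm x_i)$. The integral of $2\sigma(1-t-z)$ stays in $[0,1]$ and equals $\xi_i^\pm$ for $t\ge1$.

For products it suffices, by polarization, to form squares. Let $a$ be held from time $T$ with $|\hat a|\le M$, and put $\tau=t-T-M$. The rate

$$\sigma(\tau+\hat a)+\sigma(\tau-\hat a)-2\sigma(\tau)=\sigma(|\hat a|-|\tau|)$$

vanishes for $t\le T$ and has total integral $a^2$. ∎

Integrating $\hat a$ also integrates its values before time $T$. The next lemma cancels this error exactly.

**Lemma 17.** *Let $Q(x,t)$ be a polynomial in $t$ of degree at most $D$, where $D\ge1$, whose coefficients are held from time $T$. At cost $O(D^2)$ there is a signal that is bounded on $\mathbb R^m\times[0,T+1]$ and equals $Q$ for $t\ge T+1$.*

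*Proof.* Put $T'=T+1$. By linearity, it suffices to produce $a\cdot(t-T')^i$ for $1\le i\le D$, for one held function $a$, at total cost $O(D)$. Let $|\hat a|\le M$. For $k=1,\dots,D+1$, consider the rate

$$e_k=\sigma\big(\hat a-Mk^2(T'-t)_+^2\big)-\sigma\big(-\hat a-Mk^2(T'-t)_+^2\big).$$

Define $\gamma(\tau)=\sigma(a-M\tau_+^2)-\sigma(-a-M\tau_+^2)$. This equals $a$ for $\tau\le0$ and $0$ for $\tau\ge1$. We have $e_k=\gamma(k(T'-t))$ at all times, because both sides vanish for $t\le T$. Hence the $i$-fold integral of $e_k$, evaluated at $T'$, is

$$k^{-i}\int_0^1\frac{\tau^{i-1}}{(i-1)!}\,\gamma(\tau)\,d\tau .$$

Solve the Vandermonde system $\sum_kc_k=1$ and $\sum_kc_kk^{-i}=0$ for $1\le i\le D$. The bounded rate $\sum_kc_ke_k$ equals $a$ for $t\ge T'$, and its first $D$ iterated integrals vanish at $T'$. They therefore equal $a\cdot(t-T')^i/i!$ from then on. ∎

**Lemma 18.** *If $p$ has degree at most $d$ and held coefficients, then $B(p)$ is held at cost $O((d+1)^2)$.*

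*Proof.* Let the coefficients be held from time $T$, and put $\tau=t-T-2$. Lemma 17 gives a signal $Q$ that is bounded for $\tau\le-1$ and equals $\tau^2(1-\tau)^2p(\tau)$ for $\tau\ge-1$. Consider the signal

$$\beta=M\big((-\tau)_+^2+(\tau-1)_+^2+(\tau-1)_+^{d+4}\big).$$

The coefficients of $p$ are bounded. Thus, uniformly in $x$, we have $|Q|=O(\tau^2)$ for $\tau\le0$ and $|Q|=O((\tau-1)^2\tau^{d+2})$ for $\tau\ge1$. For large $M$, the rate $\sigma(Q-\beta)$ therefore vanishes when $\tau\notin[0,1]$. On $[0,1]$ it equals $\tau^2(1-\tau)^2\sigma(p(\tau))$. Its integral holds $B(p)$. ∎

### A.3 Proof of Proposition 8

We first postpone all divisions. To each value of the program we assign held functions $u,v$ with $v\ge0$. Wherever the program is defined up to and including that value, we require that $v>0$ and that the value equal $u/v$.

For the inputs, use $x_i=(\xi_i^--\xi_i^+)/(\xi_i^+\xi_i^-)$. Affine combinations and products follow the usual rules for fractions. The reciprocal of $u/v$ is written $uv/u^2$. For an area, bring the coefficients to a common denominator and use $B(p/v)=B(p)/v$. By Lemmas 16 and 18 the total cost is $\mathrm{poly}(L)$.

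Now let $v$ be the product of all denominators. It is positive on $\Omega$. It vanishes off $\Omega$, because the first division by zero has denominator $u^2=0$. On $\Omega$, each output can be written as $u/v$ with $u$ held.

It remains to divide. Lemma 17 gives a time $T$ and a signal $\lambda$ with $\lambda=v\cdot(t-T)$ and $\hat u=u$ for $t\ge T$. Choose $M$ with $|\lambda|\le M$ for $t\le T$ and $|\hat u|\le M$ always. Let the output be the integral of

$$\kappa(\lambda-2M)-\kappa(\lambda-2M-\hat u).$$

This rate vanishes when $\lambda\le M$. So it vanishes for $t\le T$, and at all times if $v=0$. If $v>0$, it is zero or has the sign of $u$, and it vanishes for $t\ge T+(3M+1)/v$. Its total integral is

$$\frac1v\int_0^\infty\big(\kappa(\lambda-2M)-\kappa(\lambda-2M-u)\big)\,d\lambda=\frac uv .$$

Since $v$ is continuous, it has a positive minimum on each compact subset of $\Omega$. All three claims follow. ∎

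## B Proof of Proposition 10

### B.1 Replacing roots by areas

Each root instruction for a polynomial $p$ of degree at most $d$ can be replaced by $\mathrm{poly}(d)$ arithmetic instructions, tests and areas, as follows.

Use tests to find the leading coefficient of $p$ and a Cauchy bound $R$ on its roots. Then list the roots in $(-R,R)$ of the nonconstant derivatives $p^{(j)}$, in decreasing order of $j$, down to $j=0$. The roots of $p^{(j+1)}$ cut $(-R,R)$ into at most $d$ open intervals. Such an interval contains a root of $p^{(j)}$ exactly when the values at its ends have negative product. That root is then unique and simple, so Lemma 9 finds it. Every other root of $p^{(j)}$ is a cut point and is found by a test. Sorting and case distinctions cost $\mathrm{poly}(d)$, and all reciprocals are read as $\operatorname{inv}$.

We may therefore assume that the program consists of affine combinations, products, areas, and $q\ge1$ tests.

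### B.2 Separation of scales

For a word $s\in\{-1,0,1\}^q$, let $P^s$ be the regular program obtained by assuming that the $i$-th tested quantity has sign $s_i$. That is, $\operatorname{sign}(a)$ becomes $s_i$, while $\operatorname{inv}(a)$ becomes $1/a$ if $s_i\ne0$ and $0$ otherwise.

Let $f^s$ be the output of $P^s$. Let $g_i^s$ be its $i$-th tested quantity, defined wherever the preceding instructions are. We call the numbers $|g_i^s(x)|$, over all $i$ and $s$, the *test values at $x$*. Put

$$r^s(x)=\max_{i:\,s_i=0}|g_i^s(x)|,\qquad K_s(\varepsilon)=\{x:\ \|x\|\le1/\varepsilon,\ \ s_ig_i^s(x)\ge\varepsilon\text{ whenever }s_i\ne0\},$$

where an empty maximum is $0$. By induction along the program, $K_s(\varepsilon)$ is a compact subset of the domain of $P^s$. If $x\in K_s(\varepsilon)$ and $r^s(x)=0$, then all the assumed signs are correct, so $f^s(x)=F(x)$.

**Lemma 19.** *There are a power of two $E\ge2$ with $\log E\le\mathrm{poly}(L)$ and a number $\varepsilon_0\in(0,1)$ with the following properties.*

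1. *No point $x$ has test values $\gamma_0,\dots,\gamma_m$ with*
$$0<\gamma_0\le\varepsilon_0,\qquad 0<\gamma_{j+1}\le\gamma_j^E\quad\text{for all }j. \tag{3}$$
2. *If $0<\varepsilon\le\varepsilon_0$, $x\in K_s(\varepsilon)$ and $r^s(x)\le\varepsilon^E$, then $(x,f^s(x))$ is at distance less than $\varepsilon$ from the graph of $F$.*

*Proof.* We begin with a general claim. Suppose $X\subset\mathbb R^{k+1}$ has empty interior and is described without quantifiers by polynomials of degree less than $E$. Then, for small $\varepsilon_0$, no point $(\gamma_0,\dots,\gamma_k)$ of $X$ satisfies (3).

Indeed, every point of $X$ is a zero of one of the finitely many nonzero polynomials $Q$ in the description. Order the monomials of $Q$ lexicographically, comparing the last exponent first, and let $\gamma^\alpha$ be the least. For another monomial $\gamma^\beta$, let $j$ be the last index where the exponents differ, so that $\beta_j>\alpha_j$. If (3) holds and $j\ge1$, then

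$$\gamma^{\beta-\alpha}\le\gamma_j\,\gamma_{j-1}^{-(E-1)}\le\gamma_{j-1}\le\varepsilon_0 .$$

If $j=0$, the ratio is at most $\gamma_0\le\varepsilon_0$. So for small $\varepsilon_0$ one monomial dominates all the others together, and $Q(\gamma)\ne0$. This proves the claim.

For part 1, apply the claim to the images of the finitely many maps

$$x\mapsto\big(|g_{i_0}^{s^{(0)}}(x)|,\dots,|g_{i_m}^{s^{(m)}}(x)|\big).$$

They have dimension at most $m$, and hence empty interior in $\mathbb R^{m+1}$.

For part 2, consider the points $x\in K_s(\varepsilon)$ at which the distance in question is at least $\varepsilon$. They form a compact set on which $r^s>0$. When this set is nonempty, let $\delta_s(\varepsilon)>0$ be the minimum of $r^s$ on it. The claim, applied to the graph of $\delta_s$ in $\mathbb R^2$, gives $\delta_s(\varepsilon)>\varepsilon^E$ for $\varepsilon\le\varepsilon_0$.

It remains to bound $E$. The relation $a=B(p)$ holds if and only if there are $0=t_0\le\dots\le t_{d+1}=1$ such that $p$ does not change sign on any $[t_j,t_{j+1}]$ and

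$$a=\sum_j\sigma\Big(\int_{t_j}^{t_{j+1}}t^2(1-t)^2p\,dt\Big).$$

This formula has two quantifier blocks. Introduce a variable for each intermediate value. The graphs of $F$, $f^s$ and $g_i^s$, and then all the sets used above, are defined with a bounded number of blocks, $\mathrm{poly}(L)$ variables and degrees $\mathrm{poly}(L)$. Theorem 1 gives $\log E\le\mathrm{poly}(L)$. ∎

### B.3 Running the program with a tolerance

For $0<\eta\le\varepsilon_0$, the *run with tolerance $\eta$* replaces the tests by

$$\operatorname{sign}_\eta(a)=\kappa\Big(\frac{a-\eta^E}{\eta-\eta^E}\Big)-\kappa\Big(\frac{-a-\eta^E}{\eta-\eta^E}\Big),\qquad \operatorname{inv}_\eta(a)=\frac{\operatorname{sign}_\eta(a)}{\max(|a|,\eta)} .$$

This is a regular program in $(x,\eta)$. It is defined for every $x$ when $0<\eta\le\varepsilon_0$, and is undefined when $\eta=0$. Let $f_\eta$ be its output and $a_1,\dots,a_q$ its tested quantities. Also compute

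$$w_\eta=\prod_i\big(\sigma(|a_i|-\eta)+\sigma(\eta^E-|a_i|)\big),\qquad r_\eta=\max_i|a_i|\big(1-\operatorname{sign}_\eta(a_i)^2\big).$$

If $w_\eta>0$, the run coincides with $P^s$ for the word $s_i=\operatorname{sign}_\eta(a_i)$. In that case

$$x\in K_s(\eta),\qquad f_\eta=f^s(x),\qquad r_\eta=r^s(x)<\eta^E. \tag{4}$$

If $w_\eta=0$, consider the first $i$ with $|a_i|\in[\eta^E,\eta]$. Up to that point the run coincides with some $P^s$. Hence $x$ has a test value in $[\eta^E,\eta]$.

Given $0<\varepsilon\le\varepsilon_0$, perform the runs with tolerances $\eta_k=\varepsilon^{E^{2k}}$ for $k=0,\dots,m$. If all the $w_{\eta_k}$ vanished, we would obtain test values $\gamma_k\in[\eta_k^E,\eta_k]$. These satisfy (3), contrary to Lemma 19. So we may define

$$G(x,\varepsilon)=\frac{\sum_kw_{\eta_k}f_{\eta_k}}{\sum_kw_{\eta_k}},\qquad H(x,\varepsilon)=\frac{\sum_kw_{\eta_k}r_{\eta_k}}{\sum_kw_{\eta_k}}\ge0 .$$

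The powers of $\varepsilon$ are formed by repeated squaring, so these regular programs have length $\mathrm{poly}(L)$. They are convex combinations over runs that satisfy (4). This gives three properties.

- **(a)** If $H(x,\varepsilon)=0$, then $G(x,\varepsilon)=F(x)$.
- **(b)** If $H(x,\varepsilon)>0$, then $x$ has a test value $\gamma$ with $H(x,\varepsilon)\le\gamma\le\varepsilon^E$.
- **(c)** If $F$ is continuous at $x_0$, then $G(x,\varepsilon)\to F(x_0)$ as $(x,\varepsilon)\to(x_0,0)$.

For (c), part 2 of Lemma 19 shows that each contributing $f_{\eta_k}$ is within $\varepsilon$ of $F(x')$ for some $x'$ within $\varepsilon$ of $x$.

### B.4 Correcting the answer

Start with the constant $\varepsilon_0$ on $\Omega_0=\mathbb R^m$. For $x\in\Omega_j$, define

$$G_j(x)=G(x,\varepsilon_j(x)),\qquad \varepsilon_{j+1}(x)=H(x,\varepsilon_j(x)),\qquad \Omega_{j+1}=\{x\in\Omega_j:\varepsilon_{j+1}(x)>0\}.$$

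By (b), $0\le\varepsilon_{j+1}\le\varepsilon_j^E\le\varepsilon_j$. Thus, for $j\le m$, $G_j$ is a regular program of length $\mathrm{poly}(L)$ whose domain is exactly $\Omega_j$. By (a), it equals $F$ on $\Omega_j\setminus\Omega_{j+1}$.

If $x\in\Omega_{m+1}$, then (b) gives test values with $0<\varepsilon_{j+1}\le\gamma_j\le\varepsilon_j^E$ for $j=0,\dots,m$. These satisfy (3), so $\Omega_{m+1}$ is empty.

Finally, let $F$ be continuous at $x_0\in\Omega_k\setminus\Omega_{k+1}$. The function $G_k$ is continuous at $x_0$, with value $F(x_0)$. For $j>k$ and $x\to x_0$ in $\Omega_j$, we have $\varepsilon_j(x)\le\varepsilon_{k+1}(x)\to\varepsilon_{k+1}(x_0)=0$. Now (c) gives $G_j(x)\to F(x_0)$. ∎

## C Proof of Theorem 13

**Part 1.** We use the standard local form of an analytic semialgebraic function (Bochnak et al., 1998, Chapter 8; Denef and Lipshitz, 1987). Near any point $x_0$, each component equals $A_1(x,\rho(x))/A_2(x,\rho(x))$, where $\rho$ is analytic, $P(x,\rho(x))=0$, and $A_1,A_2,P$ are polynomials. Moreover, $A_2$ and $\partial P/\partial\rho$ are nonzero at $(x_0,\rho(x_0))$.

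For $x$ near $x_0$, the number $\rho(x)$ is the only root of $P(x,\cdot)$ in a fixed interval, and it is simple. By Lemma 9, a regular program computes $F$ on a small closed cube about $x_0$. First clamping each coordinate to this cube makes the program defined everywhere.

Cover $K$ by the interiors of finitely many such cubes, with centers $c_j$, radii $r_j$ and programs $f_j$. Put $\psi_j(x)=\sigma(r_j-\|x-c_j\|_\infty)$. The regular program $\sum_j\psi_jf_j/\sum_j\psi_j$ is defined on $K$ and equals $F$ there. By Proposition 8, some cascade has $y(\cdot,T)=F$ on $K$. Multiplying $W$, $U$ and $b$ by $T$ rescales this time to one.

**Part 2.** Let $F=\min(x_1\sqrt{x_2},x_2)$. Where $x_1<\sqrt{x_2}$, its gradient is $(\sqrt{x_2},\,x_1/(2\sqrt{x_2}))$, which is bounded. Elsewhere $F=x_2$. Hence $F$ is Lipschitz.

Suppose $y(x,1)=F(x)$ on $[0,1]^2$. Fix $v\ge1$. For small $a>0$ and $0\le t\le1$, put

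$$w^a(t)=\frac{z((a,a^2v),t)-z((a,0),t)}{a^2},\qquad q^a(t)=\frac{Wz((a,0),t)+U(a,0)^{\mathsf T}+b}{a^2}.$$

Then $Cw^a(1)=\sqrt v$, and

$$\dot w_i^a=\sigma\big(q_i^a+(Ww^a)_i+vU_{i2}\big)-\sigma(q_i^a).$$

By Proposition 6, $q_i^a(t)$ has a limit $q_i(t)\in[-\infty,\infty]$ as $a\downarrow0$. This limit does not depend on $v$.

We claim that the finite values of $q_i$ are bounded. The breakpoints of $q_i^a$ are finitely many semialgebraic functions of $a$, so they converge as $a\downarrow0$. Their limits cut $(0,1)$ into finitely many open intervals $I$. On any compact subinterval of $I$, for small $a$, the function $q_i^a$ is a single polynomial of degree less than $N$. If $q_i$ is finite at $N$ points of $I$, Lagrange interpolation shows that it is a polynomial on all of $I$. Otherwise it is finite at fewer than $N$ points of $I$. This proves the claim.

Induction on $i$ and dominated convergence show that $w^a\to w$, where

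$$w_i(t)=\int_0^t\phi_i\big(\tau,(Ww(\tau))_i+vU_{i2}\big)\,d\tau .$$

Here $\phi_i(\tau,\xi)$ is $\xi$, $0$ or $\sigma(q_i(\tau)+\xi)-\sigma(q_i(\tau))$, according as $q_i(\tau)$ is $+\infty$, $-\infty$ or finite.

Replace the third expression by $\sigma(\xi)$. By the claim, this changes $\phi_i$ by a bounded amount. The new system is positively homogeneous, so its solution is $v\bar w(t)$ with $\bar w$ independent of $v$. All these functions are 1-Lipschitz in $\xi$, so induction on $i$ gives $w=v\bar w+O(1)$. Hence $\sqrt v=v\,C\bar w(1)+O(1)$ as $v\to\infty$, which is impossible. ∎

## D Proof of Theorem 14

Suppose the cascade has depth at most $D$. Let $k$ be the countable field generated by its weights. Choose an input $x$ in the given open set whose coordinates are algebraically independent over $k$.

Let $\mathcal K$ be the set of real numbers that lie in a finite tower $k(x)=K_0\subset K_1\subset\dots\subset K_r\subset\mathbb R$ with all steps of degree less than $D$. Concatenating towers shows that $\mathcal K$ is a field. It also contains the real roots of every nonzero polynomial over $\mathcal K$ of degree less than $D$.

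By Proposition 6, the input to each neuron is piecewise polynomial of degree less than $D$. By induction on the neurons, all breakpoints and coefficients of the trajectory lie in $\mathcal K$. So does the final output.

On the other hand, no polynomial of degree $D$ with Galois group $S_D$ over $k(x)$ has a root in $\mathcal K$. Passing from $K_j$ to $K_{j+1}$ replaces its Galois group by a subgroup of index less than $D$. Since $A_D$ has no proper subgroup of index less than $D$, the group always contains $A_D$. The polynomial therefore stays irreducible.

For the first two functions, it now suffices to show that the Galois group over $\mathbb C(x)$, which is the monodromy group, is $S_D$. The group over $k(x)$ contains it.

1. The polynomial $\rho^D+\rho$ has $D-1$ simple critical points $c$, with distinct critical values $(1-1/D)c$. Its monodromy group is transitive and generated by transpositions, so it is $S_D$.
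2. A complex symmetric matrix with distinct eigenvalues, listed in any order, can be written $Q\Lambda Q^{\mathsf T}$ with $Q\in SO_D(\mathbb C)$ and $\Lambda$ diagonal. Since $SO_D(\mathbb C)$ is connected, the covering by ordered lists of eigenvalues is connected. Its monodromy group is thus $S_D$.

For the third function, write $\rho=\rho_D(x)$. Then $\Phi_D(x)=\frac12\rho^2+\frac D{D+1}\rho^{D+1}$. Its degree in $\rho$ is not a multiple of $D$, so it is not in $k(x)$. As $S_{D-1}$ is maximal in $S_D$, there is no field strictly between $k(x)$ and $k(\rho)$. Hence $\Phi_D(x)\in\mathcal K$ would imply $\rho\in\mathcal K$, which we have excluded.

Finally, take $\dot z_1=\sigma(1)$ and $\dot z_j=\sigma(jz_{j-1})$ for $2\le j\le D$, so that $z_j=t^j$. The neuron $\dot z_{D+1}=\sigma(x-z_1-z_D)$ computes $\Phi_D$. ∎

## E Proof of Theorem 15

We keep the notation of Appendix A.

### E.1 Exponentially long loops

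**Lemma 20** (Pulse trains). *For $\alpha\ge1$, $0<\delta\le1/4$ and an integer $R\ge2$, the function $\sum_{k=0}^{R-1}\sigma(1-|t-\alpha-k|/\delta)$ is a rate at cost $O(\log R)$.*

*Proof.* Let $\Psi$ be the odd $C^1$ function with $\Psi(\theta+2)=-\Psi(\theta)$ whose derivative is $1$ on $[-\frac34,\frac34]$ and affine on $[\frac34,\frac54]$. Let $\phi$ be the even continuous function that is $1$ on $[0,\frac38]$, is $-1$ on $[\frac58,\infty)$, and is affine in between. Then

$$\Psi'(2\theta)=\phi(\Psi(\theta)),$$

because both sides are even, have period 2, and agree on $[0,1]$.

Put $\theta=2(t-\alpha)$ and $I=[\alpha-\frac12,\alpha+R-\frac12]$. Choose $r=O(\log R)$ with $2^{1-r}R\le\frac34$. Let $u_0=2^{-r}\theta$, and let $u_{j+1}$ be the primitive of $2^{j+2-r}\phi(u_j)$ that vanishes at $t=\alpha$. These are signals, independent of $x$. By induction, $u_j=\Psi(2^{j-r}\theta)$ on $I$.

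The signal $u_r$ is 2-Lipschitz and has absolute value $\frac78$ at both ends of $I$. Add to it $\pm3(t-\max I)_+^2$ and $\pm3(\min I-t)_+^2$, using the signs of $u_r$ at the respective ends. The resulting signal $u$ equals $\Psi(\theta)$ on $I$ and satisfies $|u|>\frac12$ off $I$. The required rate is $\sigma(1-|u|/(2\delta))$. ∎

Now consider an ordered list of real registers $Z_1,Z_2,\dots$, initially zero. An *update* has the form $Z_i\leftarrow Z_i+c\,\sigma(\ell)$ or $Z_i\leftarrow Z_i+c\,\ell^2$. Here $c$ is a constant, and $\ell$ is an affine function of held functions and of $Z_1,\dots,Z_{i-1}$.

**Lemma 21** (Loops). *If a list of $J$ updates is executed $R\ge2$ times, the final contents of the registers are held at cost $O(J\log R)$.*

*Proof.* Start at a time $T\ge1$ from which all the data are held. Give each round one unit of time, divided into $J$ equal slots, one per update. We construct bounded signals for the registers in order, so that each register changes only during the slots of its own updates.

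Consider an update of $Z_i$. The signal $\hat\ell$ is already constructed. It is bounded by some $M>0$, and is constant during each slot of this update.

Call a $C^1$ function $\beta(t)$ a *dip* if it equals $2M$ outside the $R$ slots of this update, has the same shape in each of them, and has a derivative that is piecewise linear on a uniform grid of 16 cells per slot. Its derivative is a combination of 15 pulse trains, so $\beta$ is a signal at cost $O(\log R)$. The rates $\sigma(\pm\hat\ell-\beta)$ and $\sigma(-\beta)$ vanish outside the slots. Write $I_\beta(\ell)$ for the integral of $\sigma(\ell-\beta)$ over one slot.

To obtain $\sigma(\ell)$, take two dips with the same descending and ascending parts that rest at height $0$ for different lengths of time. The difference of their integrals is a fixed nonzero multiple of $\sigma(\ell)$.

To obtain $\ell^2$, take a dip that descends to $-2M$ over three cells, with slopes proportional to $0,1,1,0$ at the grid points, and then returns symmetrically. Each flank has constant slope while $|\beta|\le M$. The derivative $I_\beta'(\ell)$ is the time per slot spent below $\ell$, so it is affine and nonconstant on $[-M,M]$. Hence $I_\beta(\ell)+I_\beta(-\ell)-2I_\beta(0)$ is a fixed positive multiple of $\ell^2$.

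Let $Z_i$ integrate the sum of the suitably scaled rates of its updates. This signal is bounded, performs each update exactly, and is constant after time $T+R$. ∎

### E.2 Exponentially large polynomials

A sequence $(f_\nu)$ of integer polynomials is a *VPSPACE family* if:

- $f_\nu$ has $\mathrm{poly}(\nu)$ variables;
- its degree and the bit lengths of its coefficients are at most $2^{\mathrm{poly}(\nu)}$;
- the sign and any specified bit of any specified coefficient are computable in space $\mathrm{poly}(\nu)$.

This is the class Uniform VPSPACE$^0$ of Koiran and Perifel.

**Lemma 22.** *If $(f_\nu)$ is a VPSPACE family and $a$ is a vector of held functions, then $f_\nu(a)$ is held at cost $\mathrm{poly}(\nu)$.*

*Proof.* Treat positive and negative coefficients separately, and expand them in binary. It then suffices to evaluate $\sum_e\chi(e)\mu(a,e)$. Here the bit string $e$ encodes a pair $(\alpha,i)$, the predicate $\chi$ is in PSPACE, and

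$$\mu(a,e)=2^ia^\alpha=\prod_j(1-e_j+e_jc_j),$$

where each $c_j$ is obtained from $2$ or from a coordinate of $a$ by repeated squaring.

The predicate $\chi$ is given by a quantified Boolean formula of polynomial length (Stockmeyer and Meyer, 1973). If $A$ is the sum of the two values under a quantifier, then $\exists$ returns $\kappa(A)$ and $\forall$ returns $\sigma(A-1)$. List all quantified and summed bits as $e_1,\dots,e_r$, innermost first. The required sum is then the last term $\varphi_r$ of a recursion

$$\varphi_j(e_{j+1},\dots,e_r)=\Gamma_j\big(\varphi_{j-1}(0,e_{j+1},\dots,e_r)+\varphi_{j-1}(1,e_{j+1},\dots,e_r)\big).$$

Here $r=\mathrm{poly}(\nu)$. The functions $\varphi_0$ and $\Gamma_j$ use polynomially many affine combinations, products and ReLUs, and $\Gamma_j$ may also read $a$ and $e_{j+1},\dots,e_r$.

We evaluate the recursion with one loop. The first register is a counter $k$, increased by one at the end of each round. Let $k_1,\dots,k_r$ be its base-4 digits, least significant first, and put $e_j=k_j\bmod2$. These digits are computed with $O(r)$ ReLUs, since the top bit of an integer $0\le k<2^{i+1}$ is $\kappa(k-2^i+1)$.

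Use accumulators $A_1,\dots,A_r$, and write $V_0=\varphi_0(e_1,\dots,e_r)$ and $V_j=\Gamma_j(A_j)$. In each round, do the following for $j=1,\dots,r$:

> If $k_1=\dots=k_{j-1}=1$, add $V_{j-1}$ to $A_j$ when $k_j\in\{0,1\}$, and subtract it when $k_j\in\{2,3\}$.

The increment is a short expression in $a$, $k$ and $A_{j-1}$. Compute it in scratch registers placed just before $A_j$, and add it to $A_j$. Then clear the scratch registers by repeating their updates in reverse order with opposite signs. A round is thus a list of $\mathrm{poly}(\nu)$ updates.

We claim that $V_j=\varphi_j(e_{j+1},\dots,e_r)$ after step $j$ of any round with $k_1=\dots=k_j=1$. This holds for $j=0$. Assume it for $j-1$, and consider a block of rounds in which $k_{j+1},\dots,k_r$ are fixed. During this block, $A_j$ receives the four increments

$$+\varphi_{j-1}(0,\cdot),\qquad+\varphi_{j-1}(1,\cdot),\qquad-\varphi_{j-1}(0,\cdot),\qquad-\varphi_{j-1}(1,\cdot).$$

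So $A_j$ starts every block at zero, and holds the required sum after the second increment. This proves the claim.

Stop after the round in which all digits equal $1$. Lemma 21 holds $A_r$ at polynomial cost. Lemmas 16 and 18 then hold $\varphi_r=\Gamma_r(A_r)$. ∎

### E.3 Eliminating the quantifiers

We use two published results. First, for fixed $\omega$, deciding the truth of a sentence with $\omega$ quantifier blocks, whose real constants are part of the input, lies in $\mathrm{PAR}^0_{\mathbb R}$. This is the class of problems solvable in constant-free parallel polynomial time over the reals (Renegar, 1992; Blum et al., 1998).

Second, every problem in $\mathrm{PAR}^0_{\mathbb R}$ is decided by polynomial-size circuits that use $+$, $-$, $\times$, comparisons, and sign tests of polynomials from a fixed VPSPACE family, with index polynomial in the input length. This is the form in which Koiran and Perifel (2009) prove their transfer theorem; see Section 6 of the arXiv version.

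Fix the formula for $S$ as part of the input to such a circuit. This gives a program for $\mathbf 1_S$ of length $\mathrm{poly}(L)$ with one new kind of instruction, which evaluates $f_\nu$ for some $\nu=\mathrm{poly}(L)$. Allow this instruction in regular programs too. We check that both ingredients of Theorem 11 still hold.

In the proof of Proposition 8, bring the arguments of $f_\nu$ to a common denominator $v$. Let $D=2^{\mathrm{poly}(\nu)}$ bound the degree. The polynomials $v^Df_\nu(u/v)$ in the variables $(u,v)$ again form a VPSPACE family. Lemma 22 therefore holds the new numerator, and repeated squaring holds the denominator $v^D$.

In the proof of Proposition 10, the new instruction is continuous and defined everywhere. Its only effect is to raise the degree $d$ in Theorem 1 to $2^{\mathrm{poly}(L)}$, which leaves $\log E$ polynomial.

The proof of Theorem 11 now gives a cascade for $\mathbf 1_S$ with $\mathrm{poly}(L)$ neurons. ∎
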